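# How Much Credibility Propagation Is Enough? A Sharp Threshold for Rating Through Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reputation system of Rezvani, Ignjatovic and Bertino weights each user by the α-th power of that user's trustworthiness, and lets a vote for one rating level lend credibility to the other levels. We determine how much of this propagation a given α requires. Assume that all impacts are positive, and let θ > 0 be the largest angle between the impact vectors of two levels. We prove that each of three properties is equivalent to α ≤ cot²(θ/2): every rating profile has a unique fixed point; the algorithm converges to fair ranks on every profile; and, in profiles with bounded degrees and provenance weights bounded below, one added user can noticeably move only a bounded number of items. Below the threshold the algorithm contracts a relative entropy at a rate independent of the data. Above it, one rating can reverse arbitrarily many items, and the fair value is NP-hard to approximate within some constant factor. For five stars and the published propagation parameter the threshold is below 1.13, whereas the published exponent is 2.

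*Keywords:* reputation system, credibility propagation, nonlinear power method, phase transition

## 1. Introduction

An online rating system has to decide whose opinions count. Iterative methods let the data decide: users who agree with the current assessment gain trust, and trusted users shape the next assessment. This feedback suppresses unfair ratings. It can also make an assessment self-confirming, and it can carry the effect of a rating to items which its author never saw.

In *Rating Through Voting* (RTV) [2], the strength of the feedback is set by a discrimination exponent α. Rezvani, Ignjatovic and Bertino [1] added provenance weights and *credibility propagation*, under which a vote for four stars also gives some support to three and five stars. They introduced propagation to model the uncertainty of users, and tuned its strength and the exponent in separate experiments.

Three matters remain unsettled. First, neither paper determines when the fixed point is unique. Second, Theorem 4.2 of [1] asserts convergence to *fair* ranks, defined as a global maximizer of joint trustworthiness, but its proof shows only that a fixed point is approached. Finally, robustness is supported by experiments, with no bound on how far the effect of a user can spread.

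In this paper we show that, for positive impact functions, one inequality between discrimination and propagation settles all three matters. The same inequality marks the point where approximating the fair value becomes NP-hard. The threshold depends only on the impact function, and not on the size, sparsity or provenance weights of the data.

The standard tool for such iterations, contraction in Hilbert's projective metric [5, 6], handles a single item. With two items the trust update can already expand that metric below the threshold (Section 6). We use instead inequalities which can be averaged over items with no loss.

Section 2 states the problem and Section 3 the main theorem, which is proved in Section 4. Section 5 evaluates it at the parameters of [1]. Sections 6 and 7 contain related work and conclusions.

## 2. Preliminaries and Problem Statement

### 2.1. Basic Concepts and Notation

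There are $N$ users, $m$ items and $n$ levels. Level $j$ has an *impact vector* $v_j=(\mathrm{im}(i,j))_{1\le i\le n}$. **Throughout, these vectors are fixed, have positive entries, and are not all parallel.** We do not assume that $\mathrm{im}$ is symmetric. Vector norms are Euclidean, products and powers of vectors are entrywise, and logarithms are natural.

If user $r$ gives item $l$ the level $j$ with provenance weight $w_{rl}\in(0,1]$, we put $a_{rl}=w_{rl}v_j$. If $r$ does not rate $l$, we put $a_{rl}=0$. The array $(a_{rl})$ is a *profile*. Every user and every item is assumed to have at least one rating. A profile is *$D$-bounded* if every user and every item has at most $D$ ratings and all weights are at least $1/D$.

A *credibility vector* $\rho=(\rho_1,\dots,\rho_m)$ consists of one nonnegative unit vector $\rho_l\in\mathbb R^n$ for each item. It gives user $r$ the trustworthiness
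$$T_r(\rho)=\sum_l\langle a_{rl},\rho_l\rangle>0 .$$

### 2.2. Rating through Voting with Propagation

Fix $\alpha>0$ and write $p=\alpha+1$. Algorithm 1 of [1] starts from $T^{(0)}_r=1$ and computes
$$\beta_l^{(k+1)}=\sum_r (T_r^{(k)})^\alpha a_{rl},\qquad \rho_l^{(k+1)}=\frac{\beta_l^{(k+1)}}{\|\beta_l^{(k+1)}\|},\qquad T^{(k+1)}=T(\rho^{(k+1)}).\tag{1}$$
Equations (11) and (14) of [1] print $\rho_{li}$ inside a sum over $j$. We read $\rho_{lj}$, as the accompanying text and Algorithm 2 there require. We study the whole sequence (1), in exact arithmetic and without a stopping rule.

Following [1], a credibility vector is *fair* if it maximizes
$$F(\rho)=\sum_r T_r(\rho)^p .$$
The next lemma is the usual ascent property of power methods [12].

**Lemma 2.1.** *A step $\rho\mapsto\rho'$ of (1) strictly increases $F$ unless $\rho'=\rho$. In particular, fair vectors are fixed points.*

*Proof.* The function $F$ is convex, and its gradient in $\rho_l$ is $p\beta_l=p\|\beta_l\|\rho_l'$. Hence
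$$F(\rho')-F(\rho)\ge p\sum_l\|\beta_l\|\langle\rho_l',\rho_l'-\rho_l\rangle=\frac p2\sum_l\|\beta_l\|\,\|\rho_l'-\rho_l\|^2. \qquad\square$$

Fair vectors exist by compactness, so every profile has a fixed point.

### 2.3. Problem Statement

We ask which exponents and impact functions provide the following guarantees.

1. *Uniqueness:* every profile has exactly one fixed point.
2. *Fairness:* on every profile, $\rho^{(k)}$ converges to a fair vector.
3. *Bounded influence:* for all $D$ and $\varepsilon>0$ there is a number $L$ with the following property. If a $D$-bounded profile arises by adding one user to a profile on the same items, then the iterates $\tilde\rho^{(k)}$ and $\rho^{(k)}$ of the two profiles satisfy $\limsup_k\|\tilde\rho^{(k)}_l-\rho^{(k)}_l\|\ge\varepsilon$ for at most $L$ items $l$.

## 3. The Critical Exponent

### 3.1. Angle between Ratings

Let $\theta\in(0,\pi/2)$ be the largest angle between two impact vectors. Define
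$$c=\cos\theta,\qquad \kappa=\frac{1-c}{1+c},\qquad \alpha_c=\frac1\kappa=\cot^2\frac\theta2,\qquad \eta=\frac{\alpha}{\alpha_c}.$$

**Theorem 3.1.** *Each of uniqueness, fairness and bounded influence holds if and only if $\alpha\le\alpha_c$. Moreover:*

*(a) If $\alpha\le\alpha_c$, then on every profile and for every $k\ge1$,*
$$F(\rho^{(k)})\ge\bigl(1-\min\{\eta^k,1/k\}\log N\bigr)\max F .$$

*(b) For each fixed $\alpha>\alpha_c$ there are $D$ and $\delta>0$ such that approximating $\max F$ with relative error $\delta$ is NP-hard. This holds for $D$-bounded profiles which use two levels and in which each user rates at most two items.*

### 3.2. The Geometric Impact Function

**Proposition 3.2.** *Let $\mathrm{im}(i,j)=q^{|i-j|}$ with $0<q<1$ and $n\ge2$. The largest angle is the one between $v_1$ and $v_n$, and*
$$\alpha_c=\frac{\Sigma+n}{\Sigma-n},\qquad\text{where }\ \Sigma=q^{-(n-1)}+q^{-(n-3)}+\dots+q^{n-1}.$$

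*Proof.* For $i<i'$ and $j<j'$ we have $|i-j|+|i'-j'|\le|i-j'|+|i'-j|$. So all $2\times2$ minors of the impact matrix are nonnegative. By the Cauchy–Binet formula the same holds for its Gram matrix, and hence for the matrix $(c_{ij})$ of cosines. For $i\le j\le h$, the minor on rows $i,j$ and columns $j,h$ gives $c_{ih}\le c_{ij}c_{jh}$. Therefore $c_{1n}\le c_{1i}c_{ij}c_{jn}\le c_{ij}$ whenever $i\le j$. Finally,
$$c_{1n}=\frac{nq^{n-1}}{1+q^2+\dots+q^{2n-2}}=\frac n\Sigma .\qquad\square$$

## 4. Proof of the Threshold

Sections 4.1–4.3 treat $\alpha\le\alpha_c$, and Sections 4.4–4.6 treat $\alpha>\alpha_c$.

### 4.1. Inequalities for One Item

Let $a_1,\dots,a_d$ be the ratings of one item, so that their pairwise cosines lie in $[c,1]$. For $x\in\mathbb R^d$ put $\beta(x)=\sum_r x_ra_r$ and $B(x)=\|\beta(x)\|$. For positive $x$ put
$$\rho(x)=\frac{\beta(x)}{B(x)},\qquad \pi_r(x)=\frac{x_r\langle a_r,\rho(x)\rangle}{B(x)}.$$
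Then $\pi(x)$ is a probability vector. We write $\mathbb E_x$ and $\operatorname{Var}_x$ for its mean and variance, and set $s=1+\kappa$.

The first lemma is an instance of Hopf's eigenvalue bound [8]. The route from it to the next two follows the theory of fractional log-concavity and entropic independence [9, 10].

**Lemma 4.1.** *For $x>0$ and $u\in\mathbb R^d$,*
$$B(xu)^2\le B(x)^2\bigl((\mathbb E_xu)^2+\kappa\operatorname{Var}_xu\bigr).$$

*Proof.* Let $G_{ri}=\langle a_r,a_i\rangle$ and $P_{ri}=G_{ri}x_i/(Gx)_r$. The matrix $P$ is stochastic, and $\pi_rP_{ri}=x_rG_{ri}x_i/B(x)^2$. Thus $P$ is self-adjoint on $L^2(\pi)$, and $B(xu)^2/B(x)^2=\langle u,Pu\rangle_\pi$.

Fix two rows $r,r'$. The ratio $X_i=P_{ri}/P_{r'i}$ is a constant $\lambda$ times a ratio of two cosines, so it lies in $[\lambda c,\lambda/c]$. Its mean under row $r'$ is 1. The total variation distance between the rows is the mean of $(X-1)_+$. Bounding this convex function by its chord shows that the distance is at most
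$$\frac{(\lambda/c-1)(1-\lambda c)}{\lambda/c-\lambda c}=\frac{c+1/c-\lambda-1/\lambda}{1/c-c}\le\frac{c+1/c-2}{1/c-c}=\kappa .$$
Hence $P$ multiplies the oscillation $\max u-\min u$ by at most $\kappa$. Its eigenvalues on functions of mean zero are therefore at most $\kappa$, which gives the claim. $\square$

**Lemma 4.2.** *For $x,f>0$ we have $B(xf)\le B(x)(\mathbb E_xf^s)^{1/s}$, with equality only if $f$ is constant.*

*Proof.* Scale $f$ so that $\mathbb E_xf^s=1$. Put
$$z=f^s-1,\qquad x(t)=x(1+tz)^{1/s},\qquad h(t)=B(x(t)).$$
With $u=z/(1+tz)$ we have $x'=x(t)u/s$ and $x''=-\kappa x(t)u^2/s^2$. Thus $h'=(h/s)\,\mathbb E_{x(t)}u$, and by Lemma 4.1
$$h''=\frac{B(x')^2-(h')^2}{h}+\langle\beta(x''),\rho(x(t))\rangle\le\frac{\kappa h}{s^2}\Bigl(\operatorname{Var}_{x(t)}u-\mathbb E_{x(t)}u^2\Bigr)\le0 .$$
Since $h'(0)=0$, we obtain $h(1)\le h(0)$, which is the inequality.

Suppose that equality holds and $z\ne0$. Then $h$ is constant on $[0,1]$. Since $\mathbb E_xz=0$ and $z>-1$, the number $\bar t=-1/\min_rz_r$ exceeds 1. By analyticity $h$ is constant on $[0,\bar t)$. As $t\uparrow\bar t$, the derivative $x_r'(t)$ tends to $-\infty$ when $z_r$ is minimal, and stays bounded otherwise. Also $c\|a_r\|\le\langle a_r,\rho(x(t))\rangle\le\|a_r\|$. Hence $h'=\sum_rx_r'\langle a_r,\rho(x(t))\rangle\to-\infty$, a contradiction. $\square$

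**Lemma 4.3.** *Let $x>0$ and $\rho=\rho(x)$. For a nonnegative unit vector $\sigma$, put $g_r=\langle a_r,\sigma\rangle/\langle a_r,\rho\rangle$. Then:*

*(i) $\mathbb E_xg=1-\frac12\|\sigma-\rho\|^2$.*

*(ii) $\mathbb E_xg^{1+\alpha_c}\le1$, with equality only if $\sigma=\rho$.*

*(iii) If $\sigma=\rho(xf)$ with $f>0$, then*
$$-\mathbb E_x\log g\le\kappa\Bigl(\log\frac{B(xf)}{B(x)}-\mathbb E_x\log f\Bigr).$$

*Proof.* (i) By definition, $\mathbb E_xg=\langle\rho,\sigma\rangle$.

(ii) Take $f=g^{\alpha_c}$, so that $f^s=fg=g^{1+\alpha_c}$. Let $Z$ be the mean of this function. By Lemma 4.2,
$$Z=\frac{\langle\beta(xf),\sigma\rangle}{B(x)}\le\frac{B(xf)}{B(x)}\le Z^{1/s}.$$
Thus $Z\le1$. If $Z=1$, then $f$ is constant. In that case $g\equiv1$, and $\sigma=\rho$ by (i).

(iii) Let $\Delta$ be the expression in parentheses, and let $\varphi=(\pi(x)/\pi(xf))^{1/s}$. Then $\mathbb E_{xf}\varphi^s=1$. Lemma 4.2 at the point $xf$, followed by Jensen's inequality, gives
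$$B(xf)\ge B(xf\varphi)\ge\langle\beta(xf\varphi),\rho\rangle=B(x)\,\mathbb E_x(f\varphi)\ge B(x)\,e^{\mathbb E_x\log(f\varphi)} .$$
So $\mathbb E_x\log\varphi\le\Delta$. On the other hand $\pi(xf)/\pi(x)=fg\,B(x)/B(xf)$, and therefore $s\,\mathbb E_x\log\varphi=\Delta-\mathbb E_x\log g$. Together these give $-\mathbb E_x\log g\le(s-1)\Delta$. $\square$

### 4.2. Uniqueness and Bounded Influence

Let $\rho^*$ be any fixed point of a profile. Put $T^*=T(\rho^*)$, $x^*=(T^*)^\alpha$ and $F^*=F(\rho^*)$. Write $B_l(x)=\|\sum_rx_ra_{rl}\|$ and $B_l^*=B_l(x^*)$. On the pairs $(r,l)$ for which $r$ rated $l$, define
$$\mu(r,l)=\frac{x_r^*\langle a_{rl},\rho_l^*\rangle}{F^*}.$$
This is a probability distribution, and we denote its expectation by $\mathbb E$. Its marginals are $(T_r^*)^p/F^*$ on users and $B^*_l/F^*$ on items. Because $\rho^*$ is a fixed point, the conditional distribution given $l$ is the distribution $\pi(x^*)$ of Section 4.1 for that item.

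For a credibility vector $\sigma$, put $g(r,l)=\langle a_{rl},\sigma_l\rangle/\langle a_{rl},\rho_l^*\rangle$. Then
$$T_r(\sigma)/T_r^*=\mathbb E[g\mid r].\tag{2}$$
We can now apply Jensen's inequality given the user, and Lemma 4.3 given the item.

**Theorem 4.4.** *Let $\alpha\le\alpha_c$. For every $\varepsilon>0$ there is $\omega(\varepsilon)>0$, independent of the profile, such that every credibility vector $\sigma$ satisfies*
$$F^*-F(\sigma)\ge\omega(\varepsilon)\sum_{l:\ \|\sigma_l-\rho_l^*\|\ge\varepsilon}B_l^*,\tag{3}$$
$$F^*-F(\sigma)\ge\frac{1-\eta}{2}\sum_lB_l^*\|\sigma_l-\rho_l^*\|^2.\tag{4}$$
*Consequently $\rho^*$ is the only fair vector and the only fixed point.*

*Proof.* By (2), $F(\sigma)/F^*=\mathbb E\bigl(\mathbb E[g\mid r]^p\bigr)\le\mathbb Eg^p$. Thus
$$F^*-F(\sigma)\ge\sum_lB_l^*\Gamma_l,\qquad\text{where }\ \Gamma_l=1-\mathbb E[g^p\mid l].$$
Since $p=(1-\eta)+\eta(1+\alpha_c)$ and $\eta\le1$, the weighted arithmetic–geometric mean inequality gives
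$$g^p\le(1-\eta)g+\eta g^{1+\alpha_c}.$$
Lemma 4.3(i) and (ii) now yield $\Gamma_l\ge\frac{1-\eta}2\|\sigma_l-\rho_l^*\|^2$, which proves (4). They also yield $\Gamma_l>0$ whenever $\sigma_l\ne\rho_l^*$, including when $\eta=1$.

The number $\Gamma_l$ depends only on $\sigma_l$ and on the proportions in which the weight $\sum_rx_r^*w_{rl}$ is divided among the $n$ levels. It is continuous in these arguments, with the proportions ranging over the closed simplex. By compactness it has a positive lower bound $\omega(\varepsilon)$ on the set where $\|\sigma_l-\rho_l^*\|\ge\varepsilon$. This proves (3).

By (3), the arbitrary fixed point $\rho^*$ is the unique maximizer of $F$. $\square$

**Corollary 4.5.** *Let $\alpha\le\alpha_c$. Add a set $S$ of users who rate existing items, let $\tilde\rho$ be the new fair vector, and put $\Delta_l=\|\tilde\rho_l-\rho_l^*\|$.*

*(i) If the new profile is $D$-bounded, the number of items with $\Delta_l\ge\varepsilon$ is at most*
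$$\frac{|S|}{\omega(\varepsilon)}\left(\frac{D^2\max_j\|v_j\|}{c\,\min_j\|v_j\|}\right)^p .$$

*(ii) Let $\delta_l=\|\sum_{r\in S}T_r(\tilde\rho)^\alpha a_{rl}\|/B_l^*$ be the relative weight of $S$ at item $l$. If $\alpha<\alpha_c$, then for every profile*
$$\sum_lB_l^*\Delta_l^2\le\Bigl(\frac{2p}{1-\eta}\Bigr)^2\sum_lB_l^*\delta_l^2 .$$

*Proof.* Let $F_S=\sum_{r\in S}T_r^p$. Since $\tilde\rho$ maximizes $F+F_S$,
$$F^*-F(\tilde\rho)\le F_S(\tilde\rho)-F_S(\rho^*).$$
In case (i) the right side is at most $|S|(D\max_j\|v_j\|)^p$. For any original rater $r$ of item $l$ we have $B_l^*\ge\langle a_{rl},\rho_l^*\rangle^p\ge(c\min_j\|v_j\|/D)^p$. Now apply (3).

For (ii), convexity of $F_S$ bounds the right side by $p\sum_lB_l^*\delta_l\Delta_l$. Apply (4) and the Cauchy–Schwarz inequality. $\square$

### 4.3. Convergence

Let $Z_k=\sum_r(T_r^{(k)})^p$, which equals $F(\rho^{(k)})$ for $k\ge1$. Consider the probability vectors $y^{(k)}=(T^{(k)})^p/Z_k$ and $y^*=(T^*)^p/F^*$ on the users, and define
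$$H_k=\sum_ry_r^*\log\frac{y_r^*}{y_r^{(k)}}\ge0,\qquad e_k=\log\frac{F^*}{Z_k}.$$

**Theorem 4.6.** *Let $\alpha\le\alpha_c$. For any positive initial trust vector and all $k\ge0$,*
$$H_{k+1}+(1+\kappa)e_{k+1}\le\eta H_k.\tag{5}$$
*Hence $e_k\le\min\{\eta^k,1/k\}H_0$ for $k\ge1$, and $\rho^{(k)}\to\rho^*$.*

*Proof.* The definitions give
$$H_k+e_k=-p\,\mathbb E\log\bigl(T_r^{(k)}/T_r^*\bigr).\tag{6}$$
Put $x=(T^{(k)})^\alpha$ and $f=x/x^*$, and form $g$ with $\sigma=\rho^{(k+1)}$. By (2), Jensen's inequality and Lemma 4.3(iii),
$$-\mathbb E\log\frac{T_r^{(k+1)}}{T_r^*}\le-\mathbb E\log g\le\kappa\,\mathbb E\log\frac{B_l(x)}{B_l^*}-\eta\,\mathbb E\log\frac{T_r^{(k)}}{T_r^*}.\tag{7}$$
Hölder's inequality gives
$$\sum_lB_l(x)=\sum_r(T_r^{(k)})^\alpha\, T_r^{(k+1)}\le Z_k^{\alpha/p}Z_{k+1}^{1/p}.$$
So, by Jensen's inequality again,
$$p\,\mathbb E\log\frac{B_l(x)}{B_l^*}\le p\log\frac{\sum_lB_l(x)}{F^*}\le-\alpha e_k-e_{k+1}.$$
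Multiplying (7) by $p$ and using (6), we obtain
$$H_{k+1}+e_{k+1}\le-\eta e_k-\kappa e_{k+1}+\eta(H_k+e_k),$$
which is (5).

For $k\ge1$ the numbers $e_k$ are nonnegative by Theorem 4.4 and nonincreasing by Lemma 2.1. Iterating (5) gives $e_k\le\eta^kH_0$, and summing it gives $ke_k\le H_0$. Thus $F(\rho^{(k)})\to F^*$. Compactness and uniqueness of the maximizer imply $\rho^{(k)}\to\rho^*$. $\square$

For the uniform start in (1) we have $H_0\le\log N$, which proves Theorem 3.1(a). Together with Theorem 4.4 and Corollary 4.5(i), Theorem 4.6 also proves all three guarantees for $\alpha\le\alpha_c$.

### 4.4. Profiles with Two Levels

For the rest of Section 4 assume $\alpha>\alpha_c$. Choose two levels, called $+$ and $-$, whose impact vectors make the angle $\theta$. Let $u_\pm$ be the corresponding unit vectors.

Scaling all impact vectors by one constant preserves the iterates $\rho^{(k)}$ and multiplies $F$ by a constant. We may thus assume that the shorter of the two chosen vectors has norm 1. Then $wu_\pm$ is an admissible rating for every $w\in(0,1]$. A user all of whose ratings have the form $wu_\pm$, with the same $w$, is said to have *mass* $w^p$.

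Below, every item receives both levels and no others. Every iterate and every fixed point therefore has $\rho_l$ proportional to $e^{t_l}u_++u_-$ for some real $t_l$. We use these numbers as coordinates. We have $\langle u_\pm,\rho_l\rangle=C(\pm t_l)$, where
$$C(t)=\frac{e^t+c}{\sqrt{1+2ce^t+e^{2t}}}$$
increases strictly from $c$ to 1.

Consider one item with one user of mass 1 at each of the two levels. The objective is $U(t)=C(t)^p+C(-t)^p$, and the update is
$$\psi(t)=\alpha\log\frac{C(t)}{C(-t)}=\alpha\log\frac{e^t+c}{1+ce^t},\qquad\text{with }\ \psi'(t)=\frac{\alpha(1-c^2)}{1+c^2+2c\cosh t}.$$
The function $\psi$ is odd, increasing, bounded, and strictly concave on $[0,\infty)$. Also $\psi'(0)=\eta>1$. It therefore has exactly three fixed points, $0$ and $\pm t_*$, and $\psi(t)>t$ exactly on $(-\infty,-t_*)\cup(0,t_*)$. **Thus uniqueness fails.**

An orbit of $\psi$ in $(0,t_*)$ tends to $t_*$ forwards and to 0 backwards. Lemma 2.1 gives $U(0)<U(t_*)$. As fair vectors are fixed points, the maximizers of $U$ on $[-\infty,\infty]$ are exactly $\pm t_*$.

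### 4.5. A Cascade from One Rating

The next construction does not rely on tied votes.

**Theorem 4.7.** *Let $\alpha>\alpha_c$. There are constants $D$ and $t_0<0$ such that, for every $m\ge3$, some two-level profile on $m$ items has the following properties.*

*(i) On each item at least 99% of the raters choose $-$, and $t_l^{(k)}\le t_0$ for all $l$ and all $k\ge1$.*

*(ii) No limit point of the iterates is fair.*

*(iii) After one user with a single rating is added, $t_l^{(k)}>t_*$ for all $l$ and all large $k$.*

*Both profiles are $D$-bounded. Thus fairness and bounded influence fail.*

*Proof.* Arrange the items in a cycle. Give each item $K$ users of mass $1/K$ who choose $-$, and $\lceil\lambda\rceil$ users of mass $\lambda/\lceil\lambda\rceil$ who choose $+$. These users rate nothing else. For each edge of the cycle, add a user of mass $\xi$ who gives $+$ to both endpoints. The constants $\lambda,\xi,K$ will not depend on $m$.

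After the first round, the update is $t_l\mapsto\Psi(t_l;t_{l-1},t_{l+1})$, where
$$\Psi(t;a,b)=\log\frac{\lambda C(t)^\alpha+\xi(C(t)+C(a))^\alpha+\xi(C(t)+C(b))^\alpha}{C(-t)^\alpha}.$$
This function increases in all three arguments. Put $\chi(t,a)=(1+C(a)/C(t))^\alpha$ and $Q(t)=e^{t-\psi(t)}$. Then $\Psi(t;a,b)-t$ has the sign of
$$\lambda+\xi\bigl(\chi(t,a)+\chi(t,b)\bigr)-Q(t).\tag{8}$$

*Choice of constants.* By the shape of $\psi$, the function $Q$ has a unique maximum on $(-\infty,t_*]$, at a point $t_0<0$. Moreover $Q(t_0)>1$, and $Q(t)\to0$ as $t\to-\infty$. The function $\chi$ is continuous and strictly increasing in its second argument. So we can choose $t_-<t_0$ close to $t_0$, and a number $\nu$, with
$$2\chi(t_0,t_0)<\nu<\chi(t_0,t_*)+\chi(t_0,t_-).$$
Set $\lambda=Q(t_0)-\xi\nu$. For sufficiently small $\xi>0$ we have $\lambda>1$, $2\xi\sup\chi\le1$, and

- (A) $\Psi(t_0;t_0,t_0)<t_0$;
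- (B) $\psi(t)+\log\lambda>t$ for all $t\le t_-$;
- (C) $\Psi(t;t_*,t_-)>t$ for all $t\le t_*$.

Indeed, (A) follows from (8) and the lower bound on $\nu$. Property (B) holds because $\sup_{t\le t_-}Q(t)<Q(t_0)$. For (C), choose a neighborhood of $t_0$ on which $\chi(t,t_*)+\chi(t,t_-)>\nu$. There, (8) exceeds $Q(t_0)-Q(t)\ge0$. On the rest of $(-\infty,t_*]$ the supremum of $Q$ is less than $Q(t_0)$, and hence less than $\lambda$ when $\xi$ is small.

*Proof of (i).* In the first round all trusts equal 1, so
$$t_l^{(1)}\le\log\frac{\lceil\lambda\rceil+2}{K^{\alpha/p}}.$$
Choose $K$ so large that this is at most $t_0$ and that $K\ge99(\lceil\lambda\rceil+2)$. Monotonicity and (A) keep all later iterates at most $t_0$.

*Proof of (ii).* In our coordinates,
$$F(t)=\sum_l\Bigl(\lambda C(t_l)^p+C(-t_l)^p+\xi\bigl(C(t_l)+C(t_{l+1})\bigr)^p\Bigr).$$
If $t_l\le t_0$ for all $l$, then
$$F(-t)-F(t)\ge m(\lambda-1)\bigl(C(-t_0)^p-C(t_0)^p\bigr)>0.$$
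Every iterate misses $\max F$ by at least this amount.

*Proof of (iii).* We use an elementary observation. Let $h$ be continuous and increasing, with $h(t)>t$ for all $t\le b$. If $z_{k+1}\ge h(z_k)$ for all large $k$, then $z_k>b$ for all large $k$. Indeed, a tail which stayed at most $b$ would increase to a limit $z\le b$ with $z\ge h(z)$. Once the tail exceeds $b$, it stays above $b$.

Add a user of mass 1 who gives $+$ to item 1. By (B) and the observation, eventually all coordinates exceed $t_-$. Since $2\xi\sup\chi\le1$, the update of item 1 from the value $t$ is at least
$$\psi(t)+\log(\lambda+1)\ge\Psi(t;t_*,t_-).$$
By (C), its coordinate eventually exceeds $t_*$.

Suppose that the coordinate of item $l-1$ eventually exceeds $t_*$. Then the update of item $l$ is eventually at least $\Psi(t_l;t_*,t_-)$, so its coordinate eventually exceeds $t_*$ too. Induction on $l$ completes the proof. $\square$

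### 4.6. Hardness of Fair Ranks

*Proof of Theorem 3.1(b).* We use the following result of Berman and Karpinski [13]. There is $\zeta>0$ for which it is NP-hard to estimate the maximum cut of a cubic graph with $m$ vertices to within $\zeta m$.

Given such a graph, with edge set $E$, make each vertex an item. Give it $M$ single-item users who choose $+$ and $M$ who choose $-$. For each edge add two users, who rate its endpoints $(+,-)$ and $(-,+)$ respectively. All masses are 1. Then
$$F(t)=M\sum_lU(t_l)+\sum_{ll'\in E}W(t_l,t_{l'}),$$
where
$$W(t,t')=(C(t)+C(-t'))^p+(C(-t)+C(t'))^p .$$
By Lemma 2.1, $\max F$ is attained in these coordinates.

On $\{\pm t_*\}^2$ the function $W$ takes the value $W_0=2(C(t_*)+C(-t_*))^p$ for equal signs. For opposite signs it takes the value
$$W_0+\gamma=(2C(t_*))^p+(2C(-t_*))^p .$$
Strict convexity gives $\gamma>0$.

Let $\hat t=t_*$ for $t\ge0$ and $\hat t=-t_*$ otherwise, and put
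$$d(t)=p2^\alpha\bigl(|C(t)-C(\hat t)|+|C(-t)-C(-\hat t)|\bigr).$$
Then $|W(t,t')-W(\hat t,\hat t')|\le d(t)+d(t')$. The function $d$ is bounded and tends to zero at $\pm t_*$. Outside any neighborhood of these two points, $U(t_*)-U(t)$ has a positive lower bound. We can therefore fix $M$, independently of the graph, so that
$$3d(t)\le\tfrac12\gamma\zeta+M\bigl(U(t_*)-U(t)\bigr)\qquad\text{for all }t.$$
It follows that
$$0\le\max F-\bigl(MmU(t_*)+|E|W_0+\gamma\cdot\mathrm{maxcut}\bigr)\le\tfrac12\gamma\zeta m.$$
The lower bound comes from assigning $\pm t_*$ according to a maximum cut. The upper bound comes from replacing each $t_l$ by $\hat t_l$.

Finally, $\max F\le(2M+3\cdot2^p)m$. Take $\delta=\gamma\zeta/\bigl(4(2M+3\cdot2^p)\bigr)$. An estimate of $\max F$ with relative error $\delta$ then gives the maximum cut to within $\frac34\zeta m$. All constants depend only on $\alpha$ and the impact vectors, and the remaining slack allows them to be replaced by fixed rational approximations. $\square$

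This completes the proof of Theorem 3.1.

## 5. Parameter Analysis

The experiments of [1] use five levels, $\alpha=2$ and propagation parameter $b=0.5$. Here $b$ is the total impact of a vote on the levels other than the chosen one. For a vote at either end of the scale, $b=q+q^2+q^3+q^4$, so $q<0.337$. The cosine between the two end levels is then below $0.058$, and
$$\alpha_c<1.13 .$$
This bound uses only the end levels. It therefore also holds if $q$ is computed separately for each level from equation (5) of [1].

With a common $q$, Proposition 3.2 shows that $\alpha=2$ has the three guarantees exactly when $\Sigma\le15$. This is equivalent to $q^2+q^{-2}\le(\sqrt{65}-1)/2$, that is, to $q\ge0.5572\ldots$. It corresponds to $b\approx1.14$ at the ends of the scale, more than twice the published value.

**An example with unit provenance weights.** Keep the published parameters, and apply Section 4.4 to the two end levels, with $c$ their cosine. Arrange any number $m\ge3$ of items in a cycle. For each edge, let one user give five stars to both endpoints and another give one star to both. After the first round the update is
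$$\Phi_l(t)=\log\frac{\sum_{l'=l\pm1}(C(t_l)+C(t_{l'}))^\alpha}{\sum_{l'=l\pm1}(C(-t_l)+C(-t_{l'}))^\alpha}.$$
It increases strictly in $t_{l-1},t_l,t_{l+1}$, and it acts as $\psi$ on constant vectors. The iterates stay at zero.

Now add one user who gives five stars to one item. Then $t^{(1)}$ is nonnegative and nonzero, and $t^{(k+1)}\ge\Phi(t^{(k)})$. After $m$ rounds all coordinates are positive. Comparison with a constant vector gives $\liminf_kt_l^{(k)}\ge t_*$ for every $l$.

For $\alpha=2$, the number $z=e^{t_*/2}$ satisfies $z+1/z=(1-c)/c>16.2$, so $e^{t_*}>256$. The final score in [1] is the mean rating weighted by squared trust. After round $k$ it equals $5-4/(1+e^{t})$ with $t=t_l^{(k+1)}$.

Thus one five-star rating eventually moves the score of **every** item from 3 to above 4.98. By symmetry, one one-star rating would instead move every score below 1.02.

These are worst-case statements. They do not contradict the accuracy measured on the datasets of [1].

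## 6. Related Work

RTV and its objective are due to Allahbakhsh and Ignjatovic [2]. The form with propagation and provenance, and the term fair, are taken from [1]. For positive impact functions, Theorem 3.1 shows that the convergence of Algorithm 1 to fair ranks, asserted in [1, Theorem 4.2], holds exactly when $\alpha\le\alpha_c$. Unique fixed points are known for other reputation algorithms, which compare ratings with a current numerical score [3, 4].

Iteration (1) is a nonlinear power method. Gautier, Hein and Tudisco [5] prove global convergence of such methods when the iteration contracts Hilbert's projective metric, and they connect this contraction with hypercontractivity. Gautier and Tudisco [6] treat multilinear maps on products of cones, and Cao and Wang [16] give recent uniqueness criteria based on the same metric. For ordinary $\ell_a\to\ell_b$ norms of sparse nonnegative matrices with $a\ge b$, see Pirazzini and Spielman [17].

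For a single item, uniqueness when $\alpha<\alpha_c$ follows from Birkhoff's theorem [7] applied to the Gram matrix, in the manner of [5]. We do not claim that case as new. Our contribution is that the same threshold holds for arbitrary interacting items, with a rate and influence bounds, and that cascades and hardness begin immediately above it.

Contraction of the trust update in Hilbert's metric cannot give this threshold. Recall that the distance between $T$ and $\tilde T$ in this metric is the oscillation of $\log(T/\tilde T)$. Direct calculation gives
$$(\log C)'(0)=\frac\kappa2,\qquad(\log C)''(0)=\frac{c-1}{2(1+c)^2}\ne0 .$$
So $\Lambda=2(\log C)'(t)>\kappa$ for some $t$. Take two items, each with its own $+$ user and $-$ user of mass 1, and trusts with $\alpha\log(T_+/T_-)=t$ on both. Multiply $T_+$ on the first item and $T_-$ on the second by $e^h$, a change of size $h$. The updated trusts of the two $+$ users change by the factors $e^{\pm\alpha\Lambda h/2+o(h)}$. The update therefore expands the metric for every $\alpha$ in the nonempty interval $(1/\Lambda,\alpha_c]$.

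Besides the ideas from [8, 9, 10] used in Section 4.1, the telescoping of relative entropy in Theorem 4.6 goes back to Arimoto [11]. A uniqueness threshold which is also a hardness threshold is familiar from the hard-core model [14, 15]. Encoding a cut by gadgets with two stable states is also the plan of Sly's reduction [15].

## 7. Conclusions

Credibility propagation does more than model uncertainty: it determines how strongly the system may discriminate between users. For positive impact functions the exact limit is $\alpha=\cot^2(\theta/2)$. Up to this value the fair ranks are unique, the algorithm finds them, and one user has bounded influence in bounded profiles. Beyond it each guarantee fails on suitable profiles, and the fair value is NP-hard to approximate within some constant factor. A designer can check the condition before any rating is collected. How much larger α may be for ratings drawn from a realistic statistical model remains open.
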